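# Centers and medians with backup facilities in interval and circular-arc graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fault-tolerant $p$-median problem, each vertex $v$ of a network has a requirement $\alpha_v$. We must place $p$ facilities at distinct vertices so that the total distance from the vertices to their $\alpha_v$ nearest facilities is least. The fault-tolerant $p$-center problem minimizes the largest of these distances instead. We study connected interval and circular-arc graphs with unit edge lengths and unit demands. Given the model of such a graph on $n$ vertices, we solve both problems in $n^{2+o(1)}$ time, for arbitrary $p$ and arbitrary requirements. The same method solves the median problem in polynomial time when facilities fail independently with a common probability. It also shows that the natural linear relaxation of these median problems is exact, and that $k$-tuple domination in circular-arc graphs is polynomial when $k$ is part of the input. In contrast, with requirements that vary between vertices, the fault-tolerant $p$-median problem is NP-hard on trees with unit demands and on interval graphs with weighted demands.

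## 1 Introduction

The $p$-median and $p$-center problems judge a placement of $p$ facilities by the distance from each demand point to the nearest one. If facilities can be busy or out of order, the second nearest, third nearest and later facilities matter too. Models of this kind arise in the planning of emergency services, supply chains and communication networks [3, 10, 13, 16, 18]. We ask whether interval and circular-arc networks remain tractable when these backup facilities are counted.

Let $G=(V,E)$ be a connected graph with $n\ge 2$ vertices and edges of unit length. Every vertex is a demand point and can hold at most one facility. For $X\subseteq V$, let $d_i(v,X)$ be the distance from $v$ to its $i$th nearest member of $X$. For $i>|X|$ we put $d_i(v,X)=n$. Each vertex has a sequence of rational coefficients
$$1=\lambda_{v,1}\ge\lambda_{v,2}\ge\dots\ge\lambda_{v,n}\ge0 .$$
The *backup $p$-median problem* asks for a set $X$ of $p$ vertices that minimizes
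$$cost(X)=\sum_{v\in V}\sum_{i=1}^n\lambda_{v,i}\,d_i(v,X).$$
This is a form of the vector assignment model of Weaver and Church [18]. The condition $\lambda_{v,1}=1$ is what we mean by *unit demands*.

Two cases are of special interest. If $\lambda_{v,i}$ is $1$ for $i\le\alpha_v$ and $0$ afterwards, where $1\le\alpha_v\le p$, we get the *fault-tolerant $p$-median problem* [10]. If $\lambda_{v,i}=q^{i-1}$, we minimize the expected total distance to the nearest working facility when facilities fail independently with probability $q<1$ and a fixed penalty is paid if all fail [3, 16]. The *fault-tolerant $p$-center problem* minimizes $\max_v d_{\alpha_v}(v,X)$; see [13].

An interval graph is the intersection graph of a family of intervals on a line, and a circular-arc graph is that of a family of arcs on a circle. The family is called a model, and we assume it is given. Every interval graph is a circular-arc graph.

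Without backups, Tamir [17] solves the $p$-median problem on trees in $O(pn^2)$ time. Bespamyatnikh, Bhattacharya, Keil, Kirkpatrick and Segal [4] solve it in $O(pn\log n)$ time on interval graphs and in $O(pn^2\log n)$ time on circular-arc graphs. They also find a $p$-center of a circular-arc graph in $O(pn)$ time, and Cheng, Kang and Ng [8] reduce this to $O(n)$ for interval graphs. The median algorithms of [4] use only maximal intervals as facilities, and divide the demand points between consecutive facilities. Neither simplification is available with backups.

With backups, Hajiaghayi, Hu, Li, Li and Saha [10] show that the linear relaxation of the fault-tolerant median problem is exact on a line and on hierarchically well separated trees. Chechik and Peleg [6] prove hardness on trees for a different problem, with opening costs and adversarial failures. Hong and Kang [11] treat a center problem with two unreliable facilities on interval graphs.

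The fault-tolerant center problem with radius one and all requirements equal to $k$ is known as $k$-tuple domination. Liao and Chang [14] solve it on strongly chordal graphs, which include interval graphs. For circular-arc graphs and general $k$, the best earlier bound known to us is $O(n^{6k+4})$. It is recorded by Dobson, Leoni and Lopez Pujato [9], who give faster algorithms for two subclasses.

Our starting point is the method of Bartholdi, Orlin and Ratliff [2] for covering constraints on cyclically consecutive variables: fix the total, pass to prefix sums, and round or solve a flow problem. It does not apply directly, because the balls of an interval graph need not be consecutive in any cyclic order. The closed neighborhoods of the three leaves of $K_{1,3}$ already show this. Our main step is an exchange lemma that removes this obstacle for all balls at once.

Section 2 describes the balls of a circular-arc graph. Section 3 proves the exchange lemma and a rounding theorem. In Section 4 we solve the backup $p$-median problem on circular-arc graphs in polynomial time, and its fault-tolerant case in $n^{2+o(1)}$ time. Section 5 treats centers and tuple domination. Sections 6 and 7 prove NP-hardness, with varying requirements, for weighted interval graphs and for trees.

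## 2 Preliminaries

Write $N_r(v)$ for the set of vertices within distance $r$ of $v$, and write $z^+=\max(z,0)$. For $x\in[0,1]^V$ let $x(N)=\sum_{u\in N}x_u$. We identify a set with its indicator vector. A *fractional placement* is a vector $x\in[0,1]^V$ with $x(V)=p$, where $p$ is always an integer.

We may assume that the circle has length $2n$, and that the arcs are closed proper subsets of it with distinct endpoints $1,\dots,2n$. Unroll the circle onto the real line, so that each arc has infinitely many copies. Number the copies $I_j=[a_j,b_j]$, $j\in\mathbb Z$, by increasing right endpoint, with $b_1,\dots,b_n\in[1,2n]$. Then $I_{j+n}=I_j+2n$ and $0<b_j-a_j<2n$. A vector $x$ on $V$ becomes a sequence with $x_{j+n}=x_j$.

A *gap* is a pair of integers $(s,t)$ with $1\le s\le n$ and $s\le t<s+n$. For $j>s$, let $c_{s,j}=1$ if $a_j<b_s$, and let $c_{s,j}=0$ otherwise. Define
$$OUT_x(s,t)=\sum_{j=s+1}^{t}(1-c_{s,j})\,x_j .$$

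**Lemma 1.** For each vertex $v$ and each $1\le r<n$ there is a gap $(s,t)$ such that every fractional placement $x$ satisfies
$$x(N_r(v))=p-OUT_x(s,t).$$
All these gaps can be computed in $O(n^2)$ total time.

*Proof.* Let $U$ be the union of the arcs in $N_{r-1}(v)$. It is connected, and an arc belongs to $N_r(v)$ exactly when it meets $U$. If $U$ is the whole circle, take $s=t=1$.

Otherwise the complement of $U$ unrolls to an open interval $(b_s,g)$ with $1\le s\le n$ and $g<b_s+2n$. Let $t$ be the largest index with $b_t<g$, so that $s\le t<s+n$. An arc misses $U$ exactly when it has a copy $I_j$ with $s<j\le t$ and $a_j>b_s$. It has at most one such copy, and the formula follows.

For the running time we use successors, as in [4, 7]. For each endpoint, tabulate how far the intervals containing it extend to the left and to the right. Applying this table to the two ends of the unrolled $U$ gives the next $U$ in constant time. The circle is covered once the length reaches $2n$. ∎

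We call $(s,t)$ the gap of the ball $N_r(v)$.

Next we express the cost in terms of balls. Put $w_{v,\alpha}=\lambda_{v,\alpha}-\lambda_{v,\alpha+1}\ge0$, with $\lambda_{v,n+1}=0$. For $x\in[0,1]^V$ define
$$cost(x)=\sum_{v\in V}\sum_{\alpha=1}^n\sum_{r=0}^{n-1} w_{v,\alpha}\,\bigl(\alpha-x(N_r(v))\bigr)^+ . \tag{1}$$

**Lemma 2.** Formula (1) agrees with $cost(X)$ on sets. Its terms with $r=0$ have the same sum for all fractional placements with total $p$.

*Proof.* The distance $d_i(v,X)$ is the number of $r\in\{0,\dots,n-1\}$ with $|X\cap N_r(v)|<i$. Hence
$$\sum_{i\le\alpha}d_i(v,X)=\sum_{r=0}^{n-1}\bigl(\alpha-|X\cap N_r(v)|\bigr)^+ .$$
Multiplying by $w_{v,\alpha}$ and summing gives the first claim. Since $\sum_\alpha w_{v,\alpha}=\lambda_{v,1}=1$, the terms with $r=0$ add up to
$$\sum_{v,\alpha}w_{v,\alpha}(\alpha-x_v)=\sum_{v,\alpha}\alpha\, w_{v,\alpha}-p .\qquad ∎$$

In the fault-tolerant case, (1) is the least cost of assigning $\alpha_v$ units from each $v$ to facilities, with at most $x_u$ of them going to $u$. Minimizing (1) over fractional placements is therefore the linear relaxation used in [10].

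## 3 Rounding in circular-arc graphs

Call a set of arcs *closed* if, whenever it includes an arc, it also includes every arc containing that one. Closed sets will play the part that maximal intervals play in [4].

Define the *excess* of a gap by
$$EXC_x(s,t)=\max_{s\le u\le t}\ \sum_{j=u+1}^{t}(x_j-c_{s,j}).$$
For a set $X$ this has a simple meaning. Scan $I_{s+1},\dots,I_t$ in order. A chosen interval lying to the right of $b_s$ joins a queue. An unchosen interval reaching to the left of $b_s$ contains all waiting intervals, and removes one of them if there is one. By Lindley's formula [15], the excess is the final length of the queue.

**Lemma 3.** For every $x\in[0,1]^V$ and every gap, $0\le EXC_x(s,t)\le OUT_x(s,t)$. If $X$ is closed, then $EXC_X(s,t)=OUT_X(s,t)$.

*Proof.* The choice $u=t$ gives the lower bound. The upper bound holds because $x_j-c_{s,j}\le(1-c_{s,j})x_j$, and the right side is nonnegative.

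Let $X$ be closed, with indicator vector $x$, and suppose $OUT_X(s,t)>0$. Let $i$ be the first index in $(s,t]$ with $x_i=1$ and $c_{s,i}=0$. If $i<j\le t$ and $c_{s,j}=1$, then $a_j<b_s<a_i$ and $b_j>b_i$. Thus $I_j\supset I_i$, so $x_j=1$ and the term for $j$ vanishes. The sum for $u=i-1$ therefore equals $OUT_X(s,t)$. ∎

Exchanging a chosen arc for an unchosen arc that contains it never increases $OUT$, but it may increase $EXC$. The next lemma finds an exchange that is safe for every gap.

**Lemma 4.** If $X$ is not closed, one of its arcs can be exchanged for a longer arc outside $X$ without increasing the excess of any gap.

*Proof.* Let $x$ be the indicator vector of $X$. Among the pairs $(i,k)$ with $x_i=1$, $x_k=0$ and $I_i\subset I_k$, choose one with $k-i$ least. We have $0<k-i<n$, because $0<b_k-b_i<2n$. For $i<j<k$, minimality gives two facts.

(a) If $x_j=1$, then $a_j<a_k$. Otherwise $(j,k)$ would be a closer pair.

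(b) If $x_j=0$, then $a_j>a_i$. Otherwise $(i,j)$ would be a closer pair.

Exchange the arc of $I_i$ for the arc of $I_k$, and call the new vector $x'$. It has a loss of one at each index congruent to $i$ modulo $n$, and a gain of one at each index congruent to $k$. Losses and gains alternate along the line.

Fix a gap $(s,t)$. For $s\le u\le t$ put
$$S(u)=\sum_{j=u+1}^t(x_j-c_{s,j}),\qquad S'(u)=\sum_{j=u+1}^t(x'_j-c_{s,j}).$$
We must show that $S'(u)\le EXC_x(s,t)$. By alternation, $S'(u)\le S(u)+1$. Moreover, $S'(u)\le S(u)$ unless the first changed index in $(u,t]$ is a gain. In that remaining situation, shift $i$ and $k$ by a common multiple of $n$ so that this index is $k$. Then $i\le u<k\le t$.

**[Case $a_i>b_s$]** Here $i>s$ and $x_i-c_{s,i}=1$. For $i<j\le u$, the term $x_j-c_{s,j}$ is nonnegative. This is clear if $x_j=1$. If $x_j=0$, then (b) gives $a_j>b_s$, so $c_{s,j}=0$. Hence
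$$S'(u)\le S(u)+1\le S(i-1)\le EXC_x(s,t).$$

**[Case $a_i<b_s$]** Here $a_k<a_i<b_s$, so $x'_k-c_{s,k}=0$. For $u<j<k$ we have $x'_j=x_j$, and the term $x_j-c_{s,j}$ is nonpositive. This is clear if $x_j=0$. If $x_j=1$, then (a) gives $a_j<b_s$, so $c_{s,j}=1$. Hence $S'(u)\le S'(k)$. The first changed index after $k$ is a loss, so
$$S'(u)\le S'(k)\le S(k)\le EXC_x(s,t).\qquad ∎$$

Each exchange increases the total length of the chosen arcs. Repeating it therefore turns any set into a closed set of the same size, with no excess increased.

The advantage of the excess is its simple form in prefix sums. For a fractional placement $x$, define $y_0=0$ and $y_j-y_{j-1}=x_j$, so that $y_{j+n}=y_j+p$. Then
$$EXC_x(s,t)=y_t-\min_{s\le u\le t}\Bigl(y_u+\sum_{j=u+1}^t c_{s,j}\Bigr). \tag{2}$$

**Theorem 1.** Let $x$ be a fractional placement in a circular-arc graph. There is a random set $X$ of exactly $p$ vertices such that, for every ball $N=N_r(v)$ with $r\ge1$,

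1. $|X\cap N|\ge\lfloor x(N)\rfloor$ in every outcome, and
2. $\mathbb E\,(\alpha-|X\cap N|)^+\le(\alpha-x(N))^+$ for every integer $\alpha$.

*Proof.* Choose $\theta$ uniformly in $[0,1)$ and let $y'_j=\lfloor y_j+\theta\rfloor$. Consecutive values differ by $0$ or $1$, and $y'_{j+n}=y'_j+p$. So these are the prefix sums of a set $X'$ of $p$ arcs. Apply Lemma 4 repeatedly to obtain a closed set $X$.

Let $(s,t)$ be the gap of $N$, and let $z$ be the minimum in (2) for $x$. The map $y\mapsto\lfloor y+\theta\rfloor$ commutes with taking minima and with adding integers. Hence
$$EXC_{X'}(s,t)=\lfloor y_t+\theta\rfloor-\lfloor z+\theta\rfloor .$$
It follows that $Z=p-EXC_{X'}(s,t)$ has mean $\zeta=p-EXC_x(s,t)$, and takes only the values $\lfloor\zeta\rfloor$ and $\lceil\zeta\rceil$. Lemmas 1, 3 and 4 give
$$|X\cap N|=p-EXC_X(s,t)\ge Z\qquad\text{and}\qquad\zeta\ge x(N).$$
This proves the first claim. The function $(\alpha-\cdot)^+$ is nonincreasing and is linear between consecutive integers. Thus
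$$\mathbb E(\alpha-|X\cap N|)^+\le\mathbb E(\alpha-Z)^+=(\alpha-\zeta)^+\le(\alpha-x(N))^+ .\qquad ∎$$

**Corollary 1.** For the backup median problem with unit demands on a connected circular-arc graph, the optimal cost $f(p)$ equals the minimum of (1) over fractional placements. Moreover,
$$f(p-1)-f(p)\ge f(p)-f(p+1)\qquad(1<p<n).$$

*Proof.* Theorem 1 handles the terms of (1) with $r\ge1$, and Lemma 2 handles those with $r=0$. Together they give $f(p)\le\mathbb E\,cost(X)\le cost(x)$ for every fractional placement $x$.

Now take $x$ to be the average of optimal sets of sizes $p-1$ and $p+1$. Since (1) is convex, $f(p)\le cost(x)\le\frac12\bigl(f(p-1)+f(p+1)\bigr)$. ∎

**Remark.** Both conclusions fail on trees, even without backups. On $K_{1,3}$ with every edge subdivided once, the optimal costs for $p=1,2,3$ are $9,7,4$.

## 4 Backup *p*-median in circular-arc graphs

A *request* consists of a ball $N_r(v)$ with $1\le r<n$, an integer $1\le\alpha\le n$, and an integer weight $w\ge0$. Given a list of requests, the *shortfall* of a set $X$ is
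$$F(X)=\sum_{\text{requests}}w\,\bigl(\alpha-|X\cap N_r(v)|\bigr)^+ .$$
By Lemma 2, it suffices to minimize the shortfall over sets of size $p$. We first give the model and then solve it.

### 4.1 Flow model

There are variables $y_0,\dots,y_n$, and a variable $z_{s,t}$ for each gap. For $t>n$, the symbol $y_t$ stands for $y_{t-n}+p$. The constraints are
$$
\begin{aligned}
&y_n-y_0=p,\\
&0\le y_j-y_{j-1}\le1 &&\text{for }1\le j\le n,\\
&0\le y_t-z_{s,t}\le p &&\text{for each gap }(s,t),\\
&z_{s,t}-z_{s,t-1}\le c_{s,t} &&\text{for each gap }(s,t)\text{ with }t>s.
\end{aligned}\tag{3}
$$
We minimize
$$2n^2\sum_{\text{requests}}w\,(\alpha-p+y_t-z_{s,t})^+\;-\;\sum_{j=1}^n(b_j-a_j)(y_j-y_{j-1}), \tag{4}$$
where $(s,t)$ is the gap of the requested ball. The second sum breaks ties in favor of long arcs.

**Lemma 5.** If $(y,z)$ minimizes (4) among the integer solutions of (3), then $x_j=y_j-y_{j-1}$ defines a set of $p$ arcs with minimum shortfall.

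*Proof.* Up to an additive constant, the integer vectors $y$ satisfying the first two lines of (3) are the prefix sums of the sets $X$ of size $p$. Fix one. For $s\le u\le t$, the last two lines imply
$$z_{s,t}\le y_u+\sum_{j=u+1}^tc_{s,j}.$$
By (2), this says that $y_t-z_{s,t}\ge EXC_X(s,t)$.

Equality holds for all gaps at once if each $z_{s,t}$ is set to the minimum in (2). This choice satisfies the last line of (3) by its definition. It satisfies the third line because $0\le EXC_X\le OUT_X\le p$.

The least value of (4) for this $y$ is therefore $2n^2\widetilde F(X)-\ell(X)$. Here $\ell(X)$ is the total length of the arcs in $X$, and
$$\widetilde F(X)=\sum_{\text{requests}}w\,\bigl(\alpha-p+EXC_X(s,t)\bigr)^+ .$$
The values of $\widetilde F$ are integers, and $0\le\ell(X)<2n^2$. So an optimal $X$ minimizes $\widetilde F$ and, subject to that, maximizes $\ell$. By Lemma 4 it is closed. For every set $Y$ of size $p$, Lemmas 1 and 3 now give
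$$F(X)=\widetilde F(X)\le\widetilde F(Y)\le F(Y).\qquad ∎$$

### 4.2 Implementation

We use the following standard facts [1]. Consider a feasible and bounded minimization problem with integer data and constraints of the form $\pi_a-\pi_b\le\gamma$. Suppose its objective is a linear function of differences of variables, plus terms $w(\pi_a-\pi_b-\gamma)^+$ with $w\ge0$. This problem is the dual of a minimum-cost flow problem with one node per variable. Each constraint gives an uncapacitated arc of cost $\gamma$, each nonlinear term gives an arc of cost $\gamma$ and capacity $w$, and the linear function gives the supplies.

An optimal solution $\pi$ in integers is obtained from shortest-path distances in the residual network of an optimal flow. These distances can be found with a second minimum-cost flow computation.

Minimum-cost flow is solvable in polynomial time [1]. With $m$ arcs and polynomially bounded integer data, it is solvable deterministically in $m^{1+o(1)}$ time [5]. For $Q$ requests, the problem (3), (4) has the required form, with $O(n^2)$ nodes and $O(n^2+Q)$ arcs. Lemmas 1 and 5 yield the following.

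**Theorem 2.** Given a circular-arc model and $Q$ requests, a set of $p$ vertices with minimum shortfall can be found in polynomial time. If the weights are polynomially bounded, the time is $(n^2+Q)^{1+o(1)}$.

After clearing denominators, the terms of (1) with $r\ge1$ form $O(n^3)$ requests. In the fault-tolerant case only $n(n-1)$ of them have nonzero weight, and that weight is one. We conclude:

**Theorem 3.** On a connected circular-arc graph with unit edge lengths and unit demands, the backup $p$-median problem can be solved in polynomial time. The fault-tolerant $p$-median problem can be solved in $n^{2+o(1)}$ time, for arbitrary $p$ and arbitrary requirements.

## 5 Fault-tolerant *p*-center in circular-arc graphs

Radius zero is attainable only if $p=n$ and all requirements are one. For $R\ge1$, we have $\max_v d_{\alpha_v}(v,X)\le R$ exactly when $|X\cap N_R(v)|\ge\alpha_v$ for all $v$. This says that a list of $n$ requests of weight one has shortfall zero. A binary search on $R$ uses Theorem 2 only $O(\log n)$ times.

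**Theorem 4.** The fault-tolerant $p$-center problem on a connected circular-arc graph with unit edge lengths can be solved in $n^{2+o(1)}$ time, for arbitrary $p$ and arbitrary requirements.

We can also fix the radius and minimize the number of facilities. When all $\alpha_v$ equal $k$, the next statement concerns $k$-tuple domination.

**Corollary 2.** Let $G$ be a connected circular-arc graph, with integers $1\le\alpha_v\le|N_1(v)|$. A smallest set $X$ with $|X\cap N_1(v)|\ge\alpha_v$ for all $v$ can be found in $n^{2+o(1)}$ time. Its size is $\lceil\gamma^*\rceil$, where
$$\gamma^*=\min\{x(V): x\in[0,1]^V,\ x(N_1(v))\ge\alpha_v\text{ for all }v\}.$$

*Proof.* Supersets of feasible sets are feasible, so we can search on $p$ using Theorem 2. Every feasible set has size at least $\lceil\gamma^*\rceil$. Conversely, increase coordinates of an optimal $x$, keeping them at most one, until their sum is $\lceil\gamma^*\rceil\le n$. The first part of Theorem 1 then gives a feasible set of this size. ∎

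## 6 Fault-tolerant *p*-median in weighted interval graphs

Suppose now that the cost paid by each vertex is multiplied by a positive demand weight. Theorem 2 allows weights on all balls of positive radius. The only step of our algorithm that fails is the treatment of $r=0$ in Lemma 2. This is enough to make the problem hard.

Here and in Section 7, let $H$ be a connected graph with vertices $1,\dots,h$ and $m\ge1$ edges. Computing the size $\tau$ of its smallest vertex cover is NP-hard [12]. Adding one endpoint of each uncovered edge shows that
$$\tau=\min_{C\subseteq V(H)}\bigl(|C|+\text{the number of edges with no endpoint in }C\bigr). \tag{5}$$

**Theorem 5.** With polynomially bounded integer demand weights, and requirements that may vary between vertices, the fault-tolerant $p$-median problem is NP-hard on connected interval graphs with unit edge lengths.

*Proof.* Put $p=h$ and $M=mh+h+1$. Create the following intervals.

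- For each vertex $i$, take $L_i=[4i,4i+3]$ with weight $M$ and $S_i=[4i+1,4i+2]$ with weight $M+1$. Both have requirement one. Call these intervals *heavy*.
- For each edge $ij$ with $i<j$, take $J_{ij}=[4i+3,4j]$ with weight one and requirement $j-i$.

The resulting graph is connected because $H$ is. Call a placement *regular* if it contains exactly one of $L_i,S_i$ for every $i$. For a regular $X$, let $C=\{i:L_i\in X\}$. The heavy intervals then pay $hM+|C|$ in total.

The interval $J_{ij}$ meets the $j-i-1$ facilities with indices strictly between $i$ and $j$. It meets a further facility exactly when $i\in C$ or $j\in C$. Otherwise its next facility is at distance two. So it pays $j-i$ if $C$ covers the edge, and $j-i+1$ if not. By (5), the least cost of a regular placement is
$$hM+\sum_{ij\in E(H),\ i<j}(j-i)+\tau<(h+1)M .$$

If $X$ contains some $J_{ij}$, then at least $h+1$ heavy intervals are unchosen, and each pays at least $M$. If $X$ contains no $J_{ij}$ and is not regular, then $h$ heavy intervals are unchosen, and some pair $L_i,S_i$ is missed entirely. Both members of this pair are at distance at least two from $X$. In either situation the cost is at least $(h+1)M$. Hence the optimal cost determines $\tau$. ∎

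## 7 Fault-tolerant *p*-median in trees

On trees the problem is hard even with unit demands. Number the edges of $H$ as $e=1,\dots,m$. Take a root and, for each vertex $i$ of $H$, attach to it a path of length $7m+3$, called leg $i$. The root and the legs have $n_0=1+h(7m+3)$ vertices, all with requirement one.

Let $\rho(i,e)=7e$ if $i$ is an endpoint of $e$, and let $\rho(i,e)=7e+2$ otherwise. *Slot* $(i,e)$ consists of the two vertices of leg $i$ at depths $\rho(i,e)$ and $\rho(i,e)+1$. Note that $\rho(i,e+1)-\rho(i,e)\in\{5,7,9\}$. Set $p=hm$, the number of slots.

Let $K=2n_0+1$, and let $M$ be an integer to be fixed below. We attach new leaves of four types.

- **Type A.** At each vertex of each slot, attach $M$ leaves with requirement one.
- **Type B.** At the root, for each edge $e$, attach $K$ leaves with requirement $(e-1)h+1$.
- **Type C.** At the deeper vertex of slot $(i,e)$, attach $K(m-e)$ leaves if $e<m$, and $K$ leaves if $e=m$. They have requirement one.
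- **Type D.** For each $i$ and each $e<m$, attach $K$ leaves with requirement one at depth $(\rho(i,e)+\rho(i,e+1)+1)/2$ on leg $i$.

Call a placement *regular* if it has one facility in each slot. Let $X_0$ be the regular placement that always uses the shallower vertex. Let $C_0$ be the total paid under $X_0$ by all vertices other than the leaves of type A. This number is polynomially bounded and does not depend on $M$. Set $M=C_0+2p+1$, so that the tree has polynomial size.

**Lemma 6.** Every optimal placement is regular.

*Proof.* Let $|X|=p$. For a slot $\sigma=\{u,u'\}$, put $g_\sigma=d_1(u,X)+d_1(u',X)$. Let $k_\sigma$ count the facilities in or adjacent to $\sigma$. Distinct slots are at distance at least four, so $\sum_\sigma k_\sigma\le p$.

If $k_\sigma=0$, then $g_\sigma\ge4$. If $k_\sigma=1$, then $g_\sigma=1$ when the facility is in the slot, and $g_\sigma=3$ otherwise. If $k_\sigma\ge2$, then $g_\sigma\ge0$. Thus $g_\sigma\ge3-2k_\sigma$, with equality only if $k_\sigma=1$ and the facility is in the slot. Summing over the slots gives $\sum_\sigma g_\sigma\ge p+1$ unless $X$ is regular.

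A leaf of type A attached to $u$ pays $1+d_1(u,X)$, unless it is itself a facility. In that case it pays at most two less. A placement that is not regular therefore costs at least
$$M\sum_\sigma(2+g_\sigma)-2p\ \ge\ (3p+1)M-2p\ >\ 3pM+C_0\ =\ cost(X_0).\qquad ∎$$

For a regular placement, let $\xi_{i,e}=1$ if the deeper vertex of slot $(i,e)$ is used, and let $\xi_{i,e}=0$ otherwise. Define
$$\Phi(\xi)=\sum_{e=ij}\xi_{i,e}\,\xi_{j,e}+\sum_{i=1}^h\Bigl[(1-\xi_{i,m})+\sum_{e<m}(1-\xi_{i,e})\,\xi_{i,e+1}\Bigr].$$

**Lemma 7.** Under a regular placement, the attached leaves together pay $K\Phi(\xi)$ plus a constant independent of $\xi$. The minimum of $\Phi$ is $\tau$.

*Proof.* A leaf with requirement $\alpha$ attached to $u$ pays $\alpha+\sum_{k\le\alpha}d_k(u,X)$. We omit additive constants below. The leaves of type A pay a constant in total.

Consider an edge $e=ij$. The $(e-1)h+1$ facilities nearest to the root are all those in slots with second index less than $e$, together with one at depth $7e+\min(\xi_{i,e},\xi_{j,e})$. So the leaves of type B pay
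$$K\sum_{e=ij}\xi_{i,e}\xi_{j,e}+K\sum_{i,e}(m-e)\,\xi_{i,e}.$$
The leaves of type C pay
$$K\sum_{i,e}(m-e)(1-\xi_{i,e})+K\sum_i(1-\xi_{i,m}).$$
The terms with coefficient $m-e$ in these two expressions add up to a constant.

For type D, write $\rho(i,e+1)-\rho(i,e)=2D+1$. The two facilities on either side of the point of attachment are at distances $D+1-\xi_{i,e}$ and $D+\xi_{i,e+1}$ from it. The smaller of these is $D+(1-\xi_{i,e})\xi_{i,e+1}$. This proves the first claim.

Let $C$ be the set of $i$ such that $\xi_{i,e}=0$ for some $e$. Taking the largest such $e$ shows that the bracket in $\Phi$ is at least one for each $i\in C$. Each edge with no endpoint in $C$ contributes one to the first sum. So $\Phi\ge\tau$ by (5). For equality, take a smallest vertex cover, and set $\xi_{i,e}=0$ on its legs and $\xi_{i,e}=1$ on the others. ∎

The facilities of any regular placement $X$ are matched with those of $X_0$ at distance at most one. So the total paid by the root and the legs differs between $X$ and $X_0$ by at most $n_0$. Since $\Phi=h$ for $X_0$, Lemmas 6 and 7 show that the optimal cost is within $n_0$ of
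$$cost(X_0)+K(\tau-h).$$
As $K>2n_0$, the optimal cost determines $\tau$. We conclude:

**Theorem 6.** With requirements that may vary between vertices, the fault-tolerant $p$-median problem is NP-hard on trees, even with unit edge lengths and unit demands.
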